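# The Price of Robustness for Sleeping Experts and Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract** Kleinberg, Niculescu-Mizil and Sharma bounded the regret of sleeping experts and bandits against the best ordering of the actions, using different algorithms for stochastic and for adversarial rewards. We strengthen their upper bounds by giving algorithms that are not told which kind of rewards they face. With full information, one algorithm attains both optimal rates. With bandit feedback, one algorithm keeps their $O(n\sqrt{T\log n})$ adversarial bound and also has logarithmic regret on stochastic rewards. More generally, we determine the trade-off between the two models. Subject to adversarial regret $O(T^a)$, the optimal stochastic regret for large $T$ is of order $\sum_i \frac{1+(1-a)(n-i)}{\mu_i-\mu_{i+1}}\log T$, unless the gaps between the means grow exponentially. For arbitrary gaps we give nearly matching bounds. Robustness, which is free for ordinary bandits, can therefore cost a factor of order $n$ when arms sleep.

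**Keywords** Online algorithms · Sleeping bandits · Best of both worlds · Regret

## 1 Introduction

In a sleeping decision problem a learner has $n$ actions, but in each of $T$ rounds an adversary makes only some of them available. The learner picks an awake action and collects a reward in $[0,1]$. It then sees either the rewards of all awake actions (the *best expert* setting) or only its own (the *multi-armed bandit* setting). Kleinberg, Niculescu-Mizil and Sharma (2010) proposed measuring regret against the best *ordering* of the actions, where an ordering always plays its highest ranked awake action.

They proved four upper bounds. Suppose first that rewards are stochastic with means $\mu_1>\dots>\mu_n$, and put

$$H=\sum_{i=1}^{n-1}\frac1{\mu_i-\mu_{i+1}}.$$

Their algorithms FTAL and AUER have regret $O(H)$ for experts and $O(H\log T)$ for bandits (their Theorems 1 and 10), and both rates are optimal. For adversarial rewards they obtained $O(\sqrt{Tn\log n})$ for experts and, against an oblivious adversary, $O(n\sqrt{T\log n})$ for bandits (their Theorems 16 and 19).

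To use these results one must know the reward model in advance. FTAL and AUER are deterministic, so an adversary can force linear regret on them. The adversarial algorithms come with no guarantee better than $\sqrt T$ on stochastic rewards. In this paper we remove the need to know the model, and we determine what this costs.

For experts it costs only a constant factor (Theorem 2). Our main results concern bandits. For every $a\in[1/2,1)$ we give a single algorithm whose regret is

$$O\big(n\sqrt{T\log n}+T^a\big)\quad\text{against an oblivious adversary,}$$

$$O\big((H+(1-a)\Gamma)\log T\big)\quad\text{on stochastic rewards,}$$

the latter up to an additive term independent of $T$ (Theorem 3). Here $\Gamma$ is an explicit function of the means, with $H\le\Gamma\le\sum_i\frac{n-i}{\mu_i-\mu_{i+1}}$. Taking $a=1/2$ keeps the adversarial bound of Kleinberg et al. and lowers the stochastic regret from $\sqrt T$ to $\log T$. Taking $a=1-1/n$ keeps the asymptotic rate $O(H\log T)$ of AUER and makes the adversarial regret sublinear.

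We then show that this trade-off is optimal (Theorem 8 and Corollary 9). The lower bound applies to every vector of means in $[1/4,3/4]$. It matches the upper bound within a constant factor unless the gaps grow exponentially, and it always matches within an arbitrarily small power of the smallest gap. For equally spaced means, adversarial regret of order $\sqrt T$ forces stochastic regret of order $nH\log T$, even for an algorithm that knows the means. For adaptive adversaries we prove corresponding upper and lower bounds of order $\Gamma\log^2T$.

### 1.1 Terminology and Conventions

The actions are $1,\dots,n$, and the algorithm knows $n\ge2$ and $T\ge2$. In round $t$ it sees a nonempty awake set $A_t$, plays $x_t\in A_t$, and receives $r_{x_t}(t)$. For an ordering $\sigma$, let $\sigma(A)$ be the highest ranked member of $A$.

In the adversarial model the regret is

$$\mathbb E\Big[\max_\sigma\sum_{t=1}^T\big(r_{\sigma(A_t)}(t)-r_{x_t}(t)\big)\Big].$$

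An *oblivious* adversary fixes all awake sets and rewards in advance, possibly at random. An *adaptive* adversary chooses those of round $t$ after seeing the earlier rounds.

In the stochastic model $A_t$ may still depend on the past. The rewards are then drawn, independently of the past, from fixed distributions on $[0,1]$. The means $\mu_1>\dots>\mu_n$ and their order are unknown to the algorithm. Write $\Delta_{i,j}=\mu_i-\mu_j$ and $\delta=\min_i\Delta_{i,i+1}$. The *cost* of round $t$ is $\Delta_{\min A_t,\,x_t}$, and the regret is the expected total cost.

**Definition 1** For $\theta\in(0,1)$ and $i<j$, the *discounted gap* is

$$\Delta^{(\theta)}_{i,j}=\sum_{k=0}^{j-i-1}\theta^k\,\Delta_{i+k,i+k+1}.$$

We put $\Gamma_\theta=\sum_{i<j}1/\Delta^{(\theta)}_{i,j}$ and $\Gamma=\Gamma_{1/2}$.

The definition gives

$$H\le\Gamma_\theta\le\sum_{i=1}^{n-1}\frac{n-i}{\Delta_{i,i+1}}\le nH. \tag{1}$$

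Constants in $O(\cdot)$ and $\mathrm{poly}(\cdot)$ are absolute unless we say otherwise. Besides the Azuma–Hoeffding inequality and the usual maximal inequalities, we use three standard facts.

- **Hoeffding's lemma.** If $X$ lies in an interval of length $c$, then $\mathbb Ee^{\eta X}\le\exp(\eta\,\mathbb EX+\eta^2c^2/8)$.
- **Freedman's inequality** (Freedman, 1975). If a martingale started at $0$ has increments bounded by $b$ in absolute value, and its conditional variances sum to at most $v$, then $\mathbb P[\max_t|M_t|\ge x]\le2\exp(-x^2/(2v+2bx/3))$.
- **Counting bound.** If $N$ counts successive events whose conditional probabilities always sum to at most $m$, then $\mathbb E2^N\le e^m$. Hence $\mathbb P[N\ge x]\le e^m2^{-x}$.

### 1.2 Related Work

*Best of both worlds.* Bubeck and Slivkins (2012) gave the first algorithm that is nearly optimal in both reward models for ordinary bandits. It treats the rewards as stochastic until a test fails and then switches to an adversarial algorithm. We follow that plan. Auer and Chiang (2016) reduced the stochastic regret to $O(\log T)$ by using weak tests, offsetting late detection with negative regret. They also showed that essentially $\log^2T$ is necessary against adaptive adversaries. Our upper bound uses their idea of negative regret. Our lower bound uses their geometrically growing epochs and their adaptive adversary. Zimmert and Seldin (2021) attained both optimal rates for ordinary bandits with Tsallis-INF.

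*Changing action sets.* One can run a separate copy of Tsallis-INF for each awake set. This gives adversarial regret $O(\sqrt{n2^nT})$, and a stochastic bound whose coefficient of $\log T$ is exponential in $n$. Our bounds replace both exponentials by polynomials.

For $K$ arms and a policy class $\Pi$, Dann, Wei and Zimmert (2023) obtain $O(\sqrt{KT\log|\Pi|})$ and $O(K\log|\Pi|\log T/\Delta)$ simultaneously. The second bound assumes that one policy beats every other by $\Delta$ in expectation in every round. This fails under adversarial availability, since two orderings that agree on $A_t$ are tied in round $t$.

Gaillard, Saha and Dan (2023) and Nguyen and Mehta (2024) study sleeping bandits under internal and per-action regret, which are different benchmarks from the best ordering.

*Computation.* Like the adversarial algorithms of Kleinberg et al., ours enumerate the orderings. Kanade and Steinke (2014) showed that an efficient no-regret algorithm for the adversarial problem would yield an efficient learner for DNF formulas.

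## 2 Best Expert Setting

We begin with the easier setting. FTAL plays the awake expert with the best observed average, giving priority to experts not seen before. Its stochastic regret is $O(H)$. Hedge on the $n!$ orderings has regret $O(\sqrt{Tn\log n})$ against an adaptive adversary (Kleinberg et al., 2010, Theorems 1 and 16).

Let $B=4\sqrt{Tn\ln n}$. Our algorithm runs FTAL until some ordering has earned at least $B$ more than the algorithm, and then runs a fresh copy of Hedge. Switching away from follow-the-leader on the basis of observed performance is a known device (de Rooij et al., 2014; Banerjee et al., 2024). What needs proof is that the sharp bound $O(H)$ survives.

**Theorem 2** *This algorithm has regret $O(\sqrt{Tn\log n})$ against an adaptive adversary and regret $O(H)$ in the stochastic model.*

*Proof* The adversarial regret is at most $B+1$ before the switch and $O(B)$ after it. In the stochastic model the regret is $O(H)+O(B)\,\mathbb P[\text{switch}]$, so it suffices to show that $\mathbb P[\text{switch}]=O(H/B)$.

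Consider the following sums, stopped at the switch:

$$Y(t)=\sum_{s\le t}\big(r_{\min A_s}(s)-r_{x_s}(s)\big),\qquad X_\sigma(t)=\sum_{s\le t}\big(r_{\sigma(A_s)}(s)-r_{\min A_s}(s)\big).$$

A switch requires $Y$ or some $X_\sigma$ to reach $B/2$.

The process $Y$ is the cumulative cost plus a martingale. The second moment of that martingale is at most the expected number of rounds with $x_s\ne\min A_s$, which is $O(H/\delta)=O(H^2)$. Doob's inequality gives $\mathbb E\max_t|Y(t)|=O(H)$. Hence $Y$ reaches $B/2$ with probability $O(H/B)$.

The increments of $X_\sigma$ lie in $[-1,1]$. Each is either identically zero or has conditional mean at most $-\delta$. By Hoeffding's lemma $e^{2\delta X_\sigma}$ is a supermartingale, so $X_\sigma$ reaches $B/2$ with probability at most $e^{-\delta B}$. By Azuma–Hoeffding this probability is also at most $e^{-2n\ln n}$. With $m=\max\{\delta B,2n\ln n\}$, the union over $\sigma$ has probability at most

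$$n!\,e^{-m}\le e^{-m/2}\le \frac2{\delta B}\le\frac{2H}B.\qquad\square$$

## 3 Multi-Armed Bandit Setting

With bandit feedback the algorithm cannot observe how the orderings are doing. It must keep testing arms that it believes to be inferior, and the question is how rarely it can afford to do so.

### 3.1 Upper Bound (Algorithm: CTAL)

**Theorem 3** *Let $B$ be an integer with $\sqrt T\le B\le T$.*

*(a) There is an algorithm whose regret against an oblivious adversary is $O(n\sqrt{T\log n}+B)$, and whose stochastic regret is*

$$O\big(H\log T+\Gamma\log(2T/B)\big)+\mathrm{poly}(n/\delta).$$

*(b) There is an algorithm whose regret against an adaptive adversary is $O(n\sqrt{T\log n}+B)$, and whose stochastic regret is*

$$O\big(\Gamma\log T\log(2T/B)\big)+\mathrm{poly}(n/\delta).$$

Both parts use the algorithm **C**heck **T**he **A**wake **L**eader (CTAL), with two different tests. We describe the common part and prove two lemmas about it. We then analyze each test and deduce the theorem.

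#### 3.1.1 Leaders and Deficits

For each arm $j$, CTAL keeps a count $n_j$ of recorded rewards, their average $\hat\mu_j$, and the interval

$$I_j=[\hat\mu_j-6\rho_j,\ \hat\mu_j+6\rho_j],\qquad\rho_j=\sqrt{2\ln T/n_j}.$$

If $n_j=0$, then $\rho_j=\infty$ and $I_j=\mathbb R$. In formulas about round $t$, these quantities have their values at the start of the round.

A round is *settled* if the interval of one awake arm lies strictly above the intervals of all other awake arms. That arm is the *leader* $i_t$. A round is *exploratory* if it is unsettled, or if it is settled and $x_t\ne i_t$.

```
for t = 1, 2, ..., T do                           (first stage)
    if round t is unsettled then
        Take the two awake arms whose intervals have the
            highest upper endpoints
        Play the one with the larger radius; record its reward
    else
        Play the arm chosen by the test; leave all intervals unchanged
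    end
    if the test raised an alarm, or B rounds have been exploratory then
        Leave the loop
    end
end
Run Exp4-IX on the remaining rounds               (second stage)
```

Algorithm 1: CTAL. Ties are broken by a fixed deterministic rule.

The rule for unsettled rounds is a variant of LUCB (Kalyanakrishnan et al., 2012). We write $\tau\le T$ for the last round of the first stage.

For the second stage we use Theorem 2 of Neu (2015). With $K$ arms, $N$ experts and $T$ rounds against an adaptive adversary, for every $\varepsilon\in(0,1)$ the realized regret of Exp4-IX is at most

$$2\sqrt{2KT\ln N}+\big(\sqrt{2KT/\ln N}+1\big)\ln(2/\varepsilon)$$

with probability at least $1-\varepsilon$. The algorithm does not depend on $\varepsilon$, and it only plays arms that some expert recommends. We take the $n!$ orderings as experts. Integrating the tail shows that the second stage has regret $O(n\sqrt{T\log n})$.

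In a settled round put $g_t(i_t)=0$, and for the other awake arms put

$$g_t(j)=(\hat\mu_{i_t}-\hat\mu_j)/3>2(\rho_{i_t}+\rho_j). \tag{2}$$

The *deficit* of an ordering, and the *weight* of an awake arm $j\ne i_t$, are

$$D_\sigma(t)=\sum_{\text{settled }s\le t}g_s(\sigma(A_s)),\qquad w_t(j)=\max_{\sigma:\,\sigma(A_t)=j}\ \frac1{B+D_\sigma(t)}.$$

Both are known before $x_t$ is chosen. The tests examine $j$ at a rate governed by $w_t(j)$, so $j$ is examined rarely when every ordering that would play it is far behind. Similar rules appear in active learning (Beygelzimer et al., 2010) and contextual bandits (Agarwal et al., 2014).

In the stochastic model, call a round of the first stage *accurate* if $|\hat\mu_j-\mu_j|\le\rho_j$ held for all sampled arms at the start of that round and of every earlier round. By Hoeffding's inequality and a union bound over arms and sample sizes, the first stage contains an inaccurate round with probability at most $2nT^{-3}$.

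**Lemma 4** *There are $O(n\delta^{-2}\log T)$ accurate unsettled rounds, and their total cost is $O(H\log T)$. In an accurate settled round, $i_t=\min A_t$ and*

$$\tfrac52\,g_t(j)\le\Delta_{i_t,j}\le\tfrac72\,g_t(j)\qquad(j\in A_t). \tag{3}$$

*Proof* In an accurate settled round, (2) shows that $\Delta_{i_t,j}$ differs from $3g_t(j)$ by at most $g_t(j)/2$. This gives (3), and hence $i_t=\min A_t$.

In an accurate unsettled round, let $u$ and $v$ have the highest and second highest upper endpoints. Their intervals meet, since otherwise $u$ would be a leader. Suppose the played arm $x$ has finite radius. Then $|\mu_u-\mu_v|\le14\rho_x$. The best awake mean is at most the upper endpoint of $I_u$, which is at most $\mu_u+7\rho_x$. So the round costs at most $21\rho_x$.

Let $\delta_x$ be the distance from $\mu_x$ to the nearest other mean. Then $\delta_x\le14\rho_x$, so $n_x\le392\,\delta_x^{-2}\ln T$. This bounds the number of rounds. The cost due to $x$ is at most

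$$1+\sum_{1\le k\le392\delta_x^{-2}\ln T}21\sqrt{2\ln T/k}=O(\delta_x^{-1}\log T).$$

Finally, $\sum_x\delta_x^{-1}\le2H$. $\square$

The next lemma is where the discounted gaps arise. It holds for every sequence of awake sets.

**Lemma 5** *Summing over the accurate settled rounds,*

$$\sum_t\sum_{j\in A_t\setminus\{i_t\}}w_t(j)\le\tfrac72\,\Gamma\ln(1+T/B).$$

*Proof* Fix $i<j$, and let $S$ be the set of accurate settled rounds in which $i$ is the leader and $j$ is awake. For $t\in S$ and $0\le k<j-i$, let $N_k(t)$ count the rounds $s\in S$ with $s\le t$ and

$$A_s\cap\{i+1,\dots,i+k\}=A_t\cap\{i+1,\dots,i+k\}.$$

Suppose that $\sigma(A_t)=j$ and that $s$ is counted by $N_k(t)$. Every member of $A_s$ numbered at most $i+k$ belongs to $A_t$, so $\sigma$ ranks it below $j$. Since $j\in A_s$, it follows that $\sigma(A_s)\ge i+k+1$. Thus $\Delta_{i+k,i+k+1}$ is one of the adjacent gaps that make up $\Delta_{i,\sigma(A_s)}$. By (3),

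$$D_\sigma(t)\ge\tfrac27\sum_k\Delta_{i+k,i+k+1}N_k(t)=\sum_k\alpha_k\,\lambda2^kN_k(t),$$

where $\lambda=\frac27\Delta^{(1/2)}_{i,j}$ and $\alpha_k=2^{-k}\Delta_{i+k,i+k+1}/\Delta^{(1/2)}_{i,j}$. The $\alpha_k$ sum to one, so convexity gives

$$w_t(j)\le\sum_k\frac{\alpha_k}{B+\lambda2^kN_k(t)}.$$

Fix $k$, and let $m_1,\dots,m_{2^k}$ count the rounds of $S$ having each possible intersection with $\{i+1,\dots,i+k\}$. These counts sum to at most $T$. Comparing with an integral and using concavity of the logarithm,

$$\sum_{t\in S}\frac1{B+\lambda2^kN_k(t)}\le\frac1{\lambda2^k}\sum_{p=1}^{2^k}\ln\Big(1+\frac{\lambda2^km_p}B\Big)\le\frac1\lambda\ln\Big(1+\frac{\lambda T}B\Big).$$

Average over $k$ with the weights $\alpha_k$, use $\lambda\le1$, and sum over $i<j$. $\square$

From now on, "$T$ is large" means that $T\ge(Cn/\delta)^C$ for a suitable absolute constant $C$. Every use of this assumption follows from an inequality of the form $T^{1/4}\ge\mathrm{poly}(n/\delta,\log T)$. In particular, for large $T$ there are fewer than $B/2$ accurate unsettled rounds.

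#### 3.1.2 The Sampling Test

Let $h=\ln(n!\,T^2)$. If $\sqrt B<40nh$, we skip the first stage. This does not happen when $T$ is large.

Otherwise, in a settled round the test plays each awake arm $j\ne i_t$ with probability

$$q_t(j)=20h\,w_t(j)/g_t(j),$$

and plays the leader with the remaining probability $q_t(i_t)$. Since $n_j\le B$, (2) gives $g_t(j)\ge B^{-1/2}$. Hence $q_t(j)\le20h/\sqrt B\le1/(2n)$, and $q_t(i_t)\ge1/2$.

Put $\hat r_j(t)=r_j(t)\mathbf 1\{x_t=j\}/q_t(j)$ and

$$\hat R_\sigma(t)=\sum_{\text{settled }s\le t}\big(\hat r_{\sigma(A_s)}(s)-\hat r_{i_s}(s)\big).$$

The test raises an alarm if $\hat R_\sigma(t)>B-D_\sigma(t)$ for some $\sigma$.

**Lemma 6** *With the sampling test, the first stage has regret at most $3B+3$ against an adaptive adversary. For large $T$, the stochastic regret of* CTAL *is $O(H\log T+h\Gamma\log(2T/B))$.*

*Proof* Let $M_\sigma$ be the martingale obtained by subtracting from each increment of $\hat R_\sigma$ its conditional mean, stopped at $\tau$. We condition on the past and on the current awake set. In the adversarial model we also condition on the current rewards. We claim that, with probability at least $1-2/T$,

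$$|M_\sigma(t)|\le B+D_\sigma(t)\qquad\text{for all }\sigma\text{ and all }t\le\tau. \tag{4}$$

An increment vanishes unless the round $s$ is settled and $j=\sigma(A_s)\ne i_s$. In that case both its absolute value and its conditional variance are at most

$$\frac2{q_s(j)}\le\frac{g_s(j)\,(B+D_\sigma(s))}{10h}.$$

Fix $V\in\{B,2B,4B,\dots\}$ and keep only the increments with $B+D_\sigma(s)\le V$, which is a predictable condition. These increments are bounded by $V/(10h)$, and their conditional variances sum to at most $V^2/(10h)$. By Freedman's inequality, their partial sums reach $V/2$ in absolute value with probability at most $2e^{-h}$.

Take a union bound over the $n!$ orderings and the at most $T$ relevant values of $V$. For given $\sigma$ and $t$, the least $V\ge B+D_\sigma(t)$ satisfies $V/2\le B+D_\sigma(t)$. This proves (4).

*Adversarial rewards.* There is no alarm before round $\tau$. So under (4), every $\sigma$ satisfies

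$$\sum_{\text{settled }s<\tau}\big(r_{\sigma(A_s)}(s)-r_{i_s}(s)\big)=\hat R_\sigma(\tau-1)-M_\sigma(\tau-1)\le2B.$$

Exploratory rounds add at most $B$ to the regret, and round $\tau$ adds at most $1$. Failure of (4) adds at most $2$ in expectation.

*Stochastic rewards.* In an accurate round, (3) and (4) give

$$\hat R_\sigma(t)\le-\tfrac52D_\sigma(t)+B+D_\sigma(t)\le B-D_\sigma(t),$$

so there is no alarm. By (3) and Lemma 5, the probabilities $q_t(j)$ with $j\ne i_t$ sum to $O(h\Gamma\delta^{-1}\log T)$ over the accurate rounds. For large $T$, the counting bound shows that fewer than $B/2$ accurate settled rounds are exploratory, except with probability $1/T$.

Thus, with probability $1-O(1/T)$, all $T$ rounds are accurate rounds of the first stage. Rounds of any other kind contribute $O(1)$ to the regret. The accurate unsettled rounds cost $O(H\log T)$. For the accurate settled rounds, use $q_t(j)\Delta_{i_t,j}\le70h\,w_t(j)$ and Lemma 5. $\square$

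#### 3.1.3 The Audit Test

The factor $h$ in Lemma 6 comes from a union bound. Against an oblivious adversary we can remove it. Let $\ell=\lceil T^{1/4}\rceil$, and assume in this subsection that

$$n2^n\ell\le\sqrt T. \tag{5}$$

The *type* of a settled round is the pair $(A_t,i_t)$, so there are at most $n2^n$ types. For awake $j\ne i_t$ define

$$y_t(j)=r_j(t)-\hat\mu_j-g_t(j),\qquad z_t(j)=\hat\mu_{i_t}-g_t(j)-r_{i_t}(t).$$

Both lie in $[-1,1]$. They satisfy

$$r_j(t)-r_{i_t}(t)=y_t(j)+z_t(j)-g_t(j),\qquad y_t(j)-g_t(j)\ge-1. \tag{6}$$

Each type has at most one open *audit*, which is a one-sided sequential test in the manner of Page (1954). A settled round is played as follows.

1. If the current type has no open audit, then for each awake $j\ne i_t$ an audit of $j$ is opened with probability $2w_t(j)$. These events are mutually exclusive, which is possible since $2n\le B$. A new audit has counter $0$.
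2. If the type now has an open audit of some arm $j$, play $j$ and add $y_t(j)$ to the counter. Close the audit if the counter is at most $0$. Raise an alarm if the audit remains open after its $\ell$-th play.
3. If step 2 does not apply, play the leader. For each $\sigma$ with $\sigma(A_t)\ne i_t$, add $z_t(\sigma(A_t))$ to a sum $Z_\sigma$, initially $0$. Raise an alarm if some $Z_\sigma\ge B$.

On stochastic rewards an audit has constant expected cost, however small the gaps are. On adversarial rewards, an ordering that gains much must offer many rounds from which an audit would lead to an alarm.

**Lemma 7** *With the audit test, against any fixed sequence of awake sets and rewards, the expected regret of the first stage to any fixed ordering is at most $9B+1$. For large $T$, the stochastic regret of* CTAL *is $O(H\log T+\Gamma\log(2T/B))$.*

*Proof* *Adversarial rewards.* The intervals change only in unsettled rounds, where the play is deterministic. The input therefore determines which rounds are settled, as well as all the values $i_t$, $g_t$, $w_t$ and $y_t$. We define these for all $t\le T$, as though the first stage never ended.

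Fix $\sigma$, and let $S$ be the set of settled rounds with $\sigma(A_t)\ne i_t$. Membership in $S$ depends only on the type. For $t\in S$ abbreviate $y_t=y_t(\sigma(A_t))$ and $w_t=w_t(\sigma(A_t))$. Put $Y(t)=\sum_{s\in S,\,s\le t}y_s$.

The exploratory rounds contribute at most $B$ to the regret. Among the other rounds only those in $S$ contribute, and we apply (6) to them. Their $z$-terms sum to $Z_\sigma\le B+1$. Extending the sum of the remaining terms to the exploratory rounds of $S$ loses at most $B$. So the regret of the first stage to $\sigma$ is at most

$$3B+1+Y(\tau)-D_\sigma(\tau). \tag{7}$$

Call $t\in S$ *critical* if an audit of $\sigma(A_t)$ opened at $t$ would end in an alarm. That is, there are at least $\ell$ rounds of its type in $[t,T]$, and the first $\ell$ partial sums of $y$ along these rounds are positive. Let $K(t)$ count the critical rounds up to $t$. We claim that

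$$Y(t)\le K(t)+B. \tag{8}$$

To see this, scan the rounds of one type up to time $t$ from left to right. If some segment starting at the current round has $y$-sum at most $0$, discard that segment. Otherwise keep the current round and move to the next. Since $y_s\le1$, the total for this type is at most the number of kept rounds. A kept round is critical unless it is among the last $\ell-1$ rounds of its type up to $t$. Summing over types and using (5) proves (8).

Now divide the critical rounds, in time order, into groups of $2B$, the last of which may be incomplete. Call a round of a complete group *prompt* if the audit just described would raise its alarm by the last round of that group. In a complete group, each type has fewer than $\ell$ rounds that are not prompt. By (5), each complete group has at least $B$ prompt rounds. All of these notions are deterministic.

Let $t^*$ be the first prompt round $t$ in which an audit of $\sigma(A_t)$ is actually opened, and let $t^*=\tau$ if there is none. Let $U$ count the prompt rounds up to $t^*$. If such an audit is opened, the first stage ends no later than the last round of its group. So in either case, if exactly $m$ complete groups have ended by time $t^*$, then $U\ge mB$ and $K(\tau)\le2B(m+1)$. Therefore

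$$K(\tau)\le2U+2B. \tag{9}$$

Call a prompt round $t\le t^*$ *free* if its type has no open audit when the round begins. The other prompt rounds up to $t^*$ are exploratory, so there are at most $B$ of them.

Whether $t$ is free is determined before the round. In a free round an audit of $\sigma(A_t)$ is opened with conditional probability $2w_t\ge2/(B+D_\sigma(t))$. By the definition of $t^*$, this happens in at most one free round. Since $D_\sigma$ is nondecreasing,

$$\mathbb E[\#\text{free rounds}]=\mathbb E\sum_{t\text{ free}}\frac{\mathbf 1\{\text{an audit of }\sigma(A_t)\text{ opens at }t\}}{2w_t}\le\frac{B+\mathbb ED_\sigma(\tau)}2.$$

With (8) and (9), this gives $\mathbb EY(\tau)\le6B+\mathbb ED_\sigma(\tau)$. The deficit cancels in (7), leaving $9B+1$.

*Stochastic rewards.* We stop all processes after the last accurate round. By (2) and (3), both $y_t(j)$ and $z_t(j)$ have conditional mean at most

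$$-g_t(j)/2\le-\Delta_{i_t,j}/7\le-\delta/7.$$

Given the past, each of them ranges over an interval of length one.

Let $N$ be the number of audits opened. By Lemma 5 the opening probabilities sum to at most $7\Gamma\ln(1+T/B)$. No counter ever falls below $-1$, so the sum of $y_t(x_t)$ over all audit plays is at least $-N$. Taking expectations, the expected cost of all audit plays is at most

$$7\,\mathbb EN\le49\,\Gamma\ln(1+T/B).$$

Playing the leader costs nothing, and the unsettled rounds cost $O(H\log T)$.

It remains to check the three ways in which the first stage can end early.

- By Azuma–Hoeffding, some audit survives $\ell$ plays with probability at most $T\exp(-2\ell\delta^2/49)$.
- By Hoeffding's lemma, each $e^{\delta Z_\sigma}$ is a supermartingale. So some $Z_\sigma$ reaches $B$ with probability at most $n!\,e^{-\delta B}$.
- Reaching $B$ exploratory rounds requires $N\ge B/(2\ell)\ge T^{1/4}/4$. By the counting bound, this has probability at most $(1+T)^{7\Gamma}\,2^{-T^{1/4}/4}$.

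For large $T$ each of these probabilities is $O(1/T)$, and so is the probability of an inaccurate round. Together they add $O(1)$ to the regret. $\square$

*Proof of Theorem 3:* The second stage adds $O(n\sqrt{T\log n})$ to the adversarial regret. In the stochastic model we may assume that $T$ is large, since otherwise the regret is at most $T\le\mathrm{poly}(n/\delta)$.

For (b), use the sampling test and Lemma 6. If $\ln T\ge n\ln n$, then $h=O(\log T)$, and $H\le\Gamma$ gives the stated bound. Otherwise the whole stochastic bound of Lemma 6 is $\mathrm{poly}(n/\delta)$.

For (a), use the audit test when (5) holds. After conditioning on the input chosen by the oblivious adversary, the best ordering is fixed, so Lemma 7 applies. When (5) fails, use the sampling test. Then $\log T=O(n)$, and the stochastic bound of Lemma 6 is again $\mathrm{poly}(n/\delta)$. $\square$

*Remarks for short horizons* Condition (5) requires $T$ to be exponential in $n$. For large horizons below that threshold, Lemma 6 gives $O(H\log T+n\log n\cdot\Gamma\log(2T/B))$. The extra factor $n\log n$ in this range is part of the additive term in Theorem 3(a).

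### 3.2 Lower Bound

We now show that the discounted gaps are unavoidable. In this subsection $n$ and the means are fixed while $T$ grows. Constants in the hypotheses on the algorithm may depend on anything except $T$.

**Theorem 8** *Fix $\theta\in(1/2,1)$, $a\in[1/2,1)$, and Bernoulli arms with means $3/4\ge\mu_1>\dots>\mu_n\ge1/4$. In each case below, for all sufficiently large $T$ there is a fixed sequence of awake sets on which the algorithm's stochastic regret is at least the stated quantity.*

*(a) If its regret against oblivious adversaries is $O(T^a)$: $\ c_\theta(1-a)\,\Gamma_\theta\ln T$.*

*(b) If its regret against adaptive adversaries is $O(T^a)$: $\ c_\theta(1-a)^2\,\Gamma_\theta\ln^2T$.*

*(c) If its stochastic regret is $O(\sqrt T)$ for every fixed vector of distinct Bernoulli means: $\ cH\ln T$.*

*Here $c>0$ is absolute and $c_\theta>0$ depends only on $\theta$. Parts (a) and (b) hold even if the algorithm is given the means and the sequence of awake sets.*

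Part (c) is the lower bound of Kleinberg et al. (2010, Lemma 13), which builds on Lai and Robbins (1985). We include its short proof to cover algorithms that know $T$.

The idea behind (a) and (b) is that an ordering can use the arms just below $i$ as cheap substitutes for $i$. By doing so it can play a much worse arm $j$ only when a particular pattern of those arms is awake. The algorithm must then test $j$ separately for each pattern.

*Proof* *The awake sets.* Since $\theta>1/2$, we can choose an even $L\ge2$, depending only on $\theta$, with $Q=\binom L{L/2}\ge\theta^{-L}$.

There are phases $i=1,\dots,n-1$, in this order. In phase $i$, split the arms $i+1,\dots,n$ into consecutive blocks of size $L$, followed by fewer than $L$ leftover arms. Let $\mathcal C_i$ be the family of sets that consist of $i$, exactly half of each block, and all the leftover arms.

Each phase has $J=\lfloor(1-a)\ln T/8\rfloor$ epochs. In epoch $v$, every member of $\mathcal C_i$ is presented $33^{v-1}\lceil T^{(1+a)/2}\rceil$ times. Since $\ln33<4$, the phases take $o(T)$ rounds in all. In the remaining rounds only arm $n$ is awake.

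*The competing orderings.* Fix $i<j$, and write $\Delta=\Delta_{i,j}$ and $\lambda=\Delta^{(\theta)}_{i,j}$. Let $k$ be the largest positive integer with $Q^k\le\Delta/(64Q\lambda)$, and let $k=0$ if there is none. In both cases

$$Q^k\ge\frac{\Delta}{64Q^2\lambda}. \tag{10}$$

Since $\lambda\ge\theta^{j-i-1}\Delta$, we have $\theta^{-kL}\le Q^k\le\theta^{-(j-i-1)}$. So the first $k$ blocks exist and lie strictly between $i$ and $j$.

A *pattern* is a choice of half of each of these $k$ blocks. Fix one of the $Q^k$ patterns, $W$. A round of phase $i$ is *marked* if its awake set has pattern $W$ and contains $j$. Every epoch of the phase has the same fraction $\pi\ge Q^{-k}/2$ of marked rounds.

Let $\sigma$ list the arms as follows: first $1,\dots,i-1$; then the arms of the first $k$ blocks that are outside $W$, in increasing order; then $j$; then $i$; then the rest. In the earlier phases $\sigma$ plays the best awake arm. In phase $i$ it plays $j$ in the marked rounds, and it plays $i$ in the other rounds with pattern $W$.

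Suppose the pattern of a round first differs from $W$ in block $b$. Then $\sigma$ plays an arm of block $b$, because neither of two distinct halves of a block contains the other. The gap $\Delta_{i+l,i+l+1}$ can therefore contribute to the cost of $\sigma$ in an unmarked round only if $l<kL$ and the first $\lfloor l/L\rfloor$ blocks agree with $W$. Such agreement holds in a fraction $Q^{-\lfloor l/L\rfloor}\le Q\theta^l$ of the rounds.

Hence the total cost of $\sigma$ in the unmarked rounds of an epoch, divided by the length of the epoch, is zero if $k=0$. If $k\ge1$ it is at most

$$Q\lambda\le Q^{-k}\Delta/64\le\pi\Delta/32. \tag{11}$$

*The modified input.* Fix an epoch $v$ of phase $i$. Let $M\ge T^{(1+a)/2}$ be its number of marked rounds, and let $N$ be the number of these in which the algorithm plays $j$. Modify the input by giving arm $j$ mean $\mu_i+\Delta/4$ in these $M$ rounds, and by making all rewards zero after the epoch.

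Let $\mathbb P$ and $\mathbb P'$ be the laws of the algorithm's history up to the end of the epoch, under the original and modified inputs. Bernoulli divergences satisfy $\mathsf{KL}(p;q)\le(p-q)^2/(q(1-q))$, and $1/4\le\mu_i+\Delta/4\le7/8$. The chain rule gives

$$\mathsf{KL}(\mathbb P;\mathbb P')\le15\Delta^2\,\mathbb EN. \tag{12}$$

By data processing, every event $F$ with $\mathbb P[F]\ge1/2$ then satisfies

$$15\Delta^2\,\mathbb EN\ge\tfrac12\ln\big(1/\mathbb P'[F]\big)-\ln2. \tag{13}$$

On the modified input, measure mean rewards up to the end of the epoch relative to $\mu_{\min A_t}$. The ordering $\sigma$ gains $M\Delta/4$ in the marked rounds of epoch $v$. By (11), it loses at most $M\Delta/32$ in the unmarked ones. The earlier epochs of the phase contain at most $M/32$ marked rounds, so in those epochs it loses at most $\frac M{32}\cdot\frac{33}{32}\Delta\le M\Delta/16$. The algorithm gains at most $N\Delta/4$.

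Let $\bar R_\sigma$ be the regret to $\sigma$ with every reward replaced by its conditional mean. We have shown that

$$\bar R_\sigma\ge(M-2N)\Delta/8. \tag{14}$$

All the estimates below are uniform in $v$, because they use only $M\ge T^{(1+a)/2}$.

*Part (a).* The modified input is oblivious and $T^a=o(M)$, so (14) gives $\mathbb E'[N/M]\ge1/2-o(1)$. Suppose that $\mathbb EN<1/(50\Delta^2)$. Then $\mathbb E[N/M]=o(1)$. Since $0\le N/M\le1$, the total variation distance between $\mathbb P$ and $\mathbb P'$ is eventually at least $0.4$. Pinsker's inequality gives $\mathsf{KL}(\mathbb P;\mathbb P')\ge0.32$, whereas (12) bounds it by $0.3$. Hence $\mathbb EN\ge1/(50\Delta^2)$.

Different choices of $(i,j,W,v)$ count different plays, and each such play costs $\Delta_{i,j}$ on the original input. Write $k_{i,j}$ for the value of $k$ chosen for the pair $(i,j)$. By (10), the stochastic regret is at least

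$$\sum_{i<j}J\,Q^{k_{i,j}}\,\frac{1}{50\Delta_{i,j}}\ge\frac{J\,\Gamma_\theta}{3200\,Q^2}.$$

*Part (b).* Let $m=\lfloor(1-a)\ln T/(60\Delta^2)\rfloor$, and suppose that $\mathbb EN\le m/2$. The event $F=\{N<m\}$ has $\mathbb P[F]\ge1/2$, so (13) gives $\mathbb P'[F]\ge\frac14T^{-(1-a)/4}$.

Let an adaptive adversary follow the modified input, except that it makes all later rewards zero as soon as the count $N$ reaches $m$. The probability of $F$ is still $\mathbb P'[F]$. On $F$, (14) gives $\bar R_\sigma\ge M\Delta/8-m$. The corresponding quantity for the ordering $1,2,\dots,n$ is always at least $-m$.

For each of these two orderings, the realized regret differs from $\bar R$ by a martingale whose expected absolute value is at most $\sqrt T$. The adversarial regret is therefore at least

$$\mathbb P'[F]\,\frac{M\Delta}8-m-2\sqrt T\ \ge\ \frac\Delta{32}\,T^{a+(1-a)/4}-m-2\sqrt T.$$

This contradicts the hypothesis once $T$ is large enough. Hence $\mathbb EN>m/2$, and summing as in part (a) proves (b).

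*Part (c).* Present $\{i,i+1\}$ for $M=\lfloor T/n\rfloor$ rounds, for $i=1,\dots,n-1$ in turn, and then present only arm $n$. Let $N$ count the plays of $i+1$ in the $i$-th stretch, and put $\Delta=\Delta_{i,i+1}$. Let $\mathbb P'$ result from raising $\mu_{i+1}$ to a value in $(\mu_i,\mu_i+\Delta/4]$ that differs from the other means.

Arm $i+1$ is asleep before this stretch, so (12) and (13) hold for the history up to its end. For $F=\{N<M/2\}$, the hypothesis gives $\mathbb P[F]\to1$ and $\mathbb P'[F]=O(T^{-1/2})$. Thus $\Delta\,\mathbb EN\ge(1-o(1))\ln T/(60\Delta)$. Sum over $i$. $\square$

We can now compare the two bounds. For a given algorithm and given Bernoulli means, take the worst stochastic regret over all choices of awake sets, divide it by $\ln T$, and take the limit superior as $T\to\infty$. Let $\kappa(a,\mu)$ be the infimum of this quantity over all algorithms that satisfy the hypotheses of both Theorem 8(a) and Theorem 8(c).

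**Corollary 9** *Let $a\in[1/2,1)$, and let the means be distinct and lie in $[1/4,3/4]$. For every $\varepsilon\in(0,1)$ there is a constant $c'_\varepsilon>0$, depending only on $\varepsilon$, such that*

$$c'_\varepsilon\big(H+(1-a)\,\delta^\varepsilon\,\Gamma\big)\le\kappa(a,\mu)\le O\big(H+(1-a)\Gamma\big).$$

*If $\Delta_{l,l+1}\le C\beta^{\,l-i}\Delta_{i,i+1}$ for all $i\le l$, where $\beta<2$, then*

$$\kappa(a,\mu)=\Theta\Big(\sum_{i=1}^{n-1}\frac{1+(1-a)(n-i)}{\Delta_{i,i+1}}\Big),$$

*with constants depending only on $C$ and $\beta$.*

*Proof* The upper bounds follow from Theorem 3(a) with $B=\lceil T^a\rceil$, together with (1). Theorem 8 gives $\kappa\ge\max\{cH,\ c_\theta(1-a)\Gamma_\theta\}$.

For the first claim take $\theta=2^{-(1-\varepsilon)}$. Hölder's inequality gives

$$\Delta^{(\theta)}_{i,j}\le\big(\Delta^{(1/2)}_{i,j}\big)^{1-\varepsilon}\Delta_{i,j}^{\,\varepsilon}\le\delta^{-\varepsilon}\Delta^{(1/2)}_{i,j}.$$

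For the second, take $\theta\in(1/2,1)$ with $\theta\beta<1$. Then $\Delta^{(\theta)}_{i,j}\le C\Delta_{i,i+1}/(1-\theta\beta)$. $\square$

For equally spaced means, $\kappa(a,\mu)=\Theta\big((1+(1-a)n)H\big)$. An algorithm that stays within a constant factor of the bound for AUER must therefore have adversarial exponent $1-O(1/n)$. CTAL attains the exponent $1-1/n$.

*Remarks for tied means* The proof of Theorem 8(a) allows ties if the sum defining $\Gamma_\theta$ is restricted to pairs with $\mu_i>\mu_j$. With $n-1$ tied best arms and one arm that is worse by $\Delta$, it gives the lower bound $c_\theta(1-a)\,\theta^{-(n-2)}\Delta^{-1}\ln T$. On the same instance AUER has regret $O(n\Delta^{-1}\log T)$ (Kleinberg et al., 2010, Theorem 12). So when ties are allowed, the price of robustness is exponential in $n$.

## 4 Conclusions

A learner with sleeping actions need not know whether its rewards are stochastic. With full information it loses only a constant factor. With bandit feedback it can keep the $O(n\sqrt{T\log n})$ adversarial guarantee and still have logarithmic stochastic regret. The coefficient of $\log T$ is then governed by the discounted gaps between all pairs of arms, and it can exceed the sum over adjacent gaps by a factor of order $n$.

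Two questions remain open. Our upper bound uses the discount $1/2$, while our lower bound uses any larger discount, and these can differ when the gaps grow exponentially. Our lower bound is also asymptotic, so we do not know whether the extra factor $n\log n$ at horizons below $2^{O(n)}$ is necessary.

## References

Agarwal, A., Hsu, D., Kale, S., Langford, J., Li, L., & Schapire, R. E. (2014). Taming the monster: A fast and simple algorithm for contextual bandits. *ICML*.

Auer, P., & Chiang, C.-K. (2016). An algorithm with nearly optimal pseudo-regret for both stochastic and adversarial bandits. *COLT*. arXiv:1605.08722.

Banerjee, S., Bhatt, A., & Yu, C. L. (2024). The SMART approach to instance-optimal online learning. arXiv:2402.17720.

Beygelzimer, A., Hsu, D., Langford, J., & Zhang, T. (2010). Agnostic active learning without constraints. *NIPS*.

Bubeck, S., & Slivkins, A. (2012). The best of both worlds: Stochastic and adversarial bandits. *COLT*.

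Dann, C., Wei, C.-Y., & Zimmert, J. (2023). A blackbox approach to best of both worlds in bandits and beyond. *COLT*. arXiv:2302.09739.

de Rooij, S., van Erven, T., Grünwald, P. D., & Koolen, W. M. (2014). Follow the leader if you can, hedge if you must. *JMLR*, *15*, 1281–1316.

Freedman, D. A. (1975). On tail probabilities for martingales. *Annals of Probability*, *3*, 100–118.

Gaillard, P., Saha, A., & Dan, S. (2023). One arrow, two kills: A unified framework for achieving optimal regret guarantees in sleeping bandits. *AISTATS*.

Kalyanakrishnan, S., Tewari, A., Auer, P., & Stone, P. (2012). PAC subset selection in stochastic multi-armed bandits. *ICML*.

Kanade, V., & Steinke, T. (2014). Learning hurdles for sleeping experts. *ACM Transactions on Computation Theory*, *6*(3).

Kleinberg, R., Niculescu-Mizil, A., & Sharma, Y. (2010). Regret bounds for sleeping experts and bandits. *Machine Learning*, *80*, 245–272.

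Lai, T. L., & Robbins, H. (1985). Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics*, *6*, 4–22.

Neu, G. (2015). Explore no more: Improved high-probability regret bounds for non-stochastic bandits. *NIPS*. arXiv:1506.03271.

Nguyen, Q., & Mehta, N. A. (2024). Near-optimal per-action regret bounds for sleeping bandits. *AISTATS*.

Page, E. S. (1954). Continuous inspection schemes. *Biometrika*, *41*, 100–115.

Zimmert, J., & Seldin, Y. (2021). Tsallis-INF: An optimal algorithm for stochastic and adversarial bandits. *JMLR*, *22*(28), 1–49.
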